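# The Price of the Mean Field Bound in Sigmoid Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much log-likelihood is lost by fitting a sigmoid belief network with the mean field bound, if the network may be enlarged. Given any network with $n$ observable units and at least two layers, and any data distribution, we construct a polynomially larger network with one more layer whose bound is on average at most $\ln(n+1)+1$ nats below the original log-likelihood. When data may be missing, this is optimal up to an additive constant, at any size and depth. For two layer networks the extra layer is necessary. On complete data from certain two layer networks, every two layer network with $M$ latent units loses at least $cn/\ln(M+2)-1$ nats. For $n^2\le M\le 2^n$ this rate is tight up to a factor of order $\ln\ln M$. The results concern the global maximum of the bound, not the cost of finding it.

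## 1. Introduction

Sigmoid belief networks (Neal, 1992) describe binary data as the effects of hidden binary causes. They are easy to sample from, but the likelihood of an observation is a sum over exponentially many explanations. Saul, Jaakkola, and Jordan (1996), building on the Helmholtz machine (Hinton, Dayan, Frey, & Neal, 1995), replaced the posterior by a factorized distribution. This gave a computable lower bound on the log-likelihood, and they trained networks by ascending it.

They also pointed out a difficulty. The bound can rise while the likelihood falls, because training favors networks whose posteriors nearly factorize. Causes with a common effect become dependent once the effect is observed, so such networks seem to give up much of what makes belief networks useful. For a fixed network, the error of the bound can indeed be proportional to its size.

In learning, however, the network is not fixed. Suppose that some network, the *teacher*, assigns high likelihood to the data. Is there a *student*, not much larger, whose mean field bound is almost as high? We call the average shortfall the *loss*. For networks with $n$ observable units we prove the following, with no restriction on the teacher's weights and no complexity assumptions.

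1. Every teacher of depth $d\ge2$ has a student of depth at most $d+1$ and polynomial size whose loss is at most $\ln(n+1)+1$. This loss does not depend on the number of hidden units.
2. With missing data, there are teachers for which every student, of any size, loses at least $\ln(n+1)-2.5$. Here missing values are treated as hidden units, as they are in the original theory.
3. For two layer teachers with at most $n$ latent units and two layer students with $M$ latent units, where $n^2\le M\le2^n$, the worst case loss lies between $cn/\ln M-1$ and $Cn\ln\ln M/\ln M$. The lower bound holds for complete data drawn from the teacher itself.

Thus on some data generated by two layers, a loss of order $\ln n$ requires $\exp(\Omega(n/\ln n))$ units in two layers, but only polynomially many in three. The separation comes entirely from the approximation, since the two layer class contains the true model.

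Earlier work on this question is mainly empirical or qualitative. Turner and Sahani (2011) studied the biases of variational learning. Cremer, Li, and Duvenaud (2018) observed that deeper generators shrink the gap left by a factorized posterior. Dai and Wipf (2019) closed the gap for Gaussian autoencoders in a limit, with no bound on size. Shekhovtsov, Schlesinger, and Flach (2022) showed that exponential family autoencoders with an *exactly* tight bound form a narrow class, from which nearly deterministic models can escape. Farquhar, Smith, and Gal (2020) showed that depth can compensate for factorization in the different setting of posteriors over weights.

The closest quantitative results are those of Hsu, Achim, and Ermon (2016) and Grover and Ermon (2016). They obtain provably accurate variational estimates by adding random parity constraints to the inference problem, and so they change the objective. We keep the original objective and ask which models score well on it.

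Our first result uses a known random coding idea, which underlies the time-bounded coding theorem (Antunes & Fortnow, 2009; Lu, Oliveira, & Zimand, 2022) and one-shot channel simulation (Harsha et al., 2010; Li & El Gamal, 2018). What we add there is its realization with a single extra layer and an optimal loss. We know of no earlier counterparts to the two lower bounds.

Section 2 reviews the networks and the bound. Section 3 constructs the student with one more layer, and section 4 shows that its loss is optimal. Section 5, which contains the main technical argument, treats two layer students. Section 6 discusses what remains open. Three supporting calculations are placed in appendices.

## 2. Sigmoid Belief Networks

A sigmoid belief network has binary units $S_1,\dots,S_N$ with

$$P(S_i=1\mid S_1,\dots,S_{i-1})=\sigma(z_i),\qquad z_i=\sum_{j<i}J_{ij}S_j+h_i,\tag{1}$$

where $\sigma(z)=1/(1+e^{-z})$. Its *depth* is the largest number of units on a directed path. We designate $n$ units as *observable* and call the rest *latent*. In a *two layer* network the latent units have no parents, and the observable units have only latent parents.

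*Evidence* $V$ is an assignment to some of the observable units. It is *complete* if it assigns all of them. The units $H$ that it leaves unassigned are *hidden*. The ideal mean field bound is

$$\mathcal F_V(P)=\max_Q\,\langle\ln P(H,V)-\ln Q(H)\rangle,\tag{2}$$

where $Q$ ranges over factorized distributions and $\langle\cdot\rangle$ denotes the average over $Q$. Let $\mu_i\in[0,1]$ be the mean of $S_i$, with assigned units held at their values. The computable bound of Saul et al. (1996) is

$$\mathcal L_V(P)=\max_{\mu,\xi}\sum_i\Big\{(\mu_i-\xi_i)\langle z_i\rangle-\ln\big\langle e^{-\xi_iz_i}+e^{(1-\xi_i)z_i}\big\rangle-\mu_i\ln\mu_i-(1-\mu_i)\ln(1-\mu_i)\Big\}.\tag{3}$$

They show that $\mathcal L_V\le\mathcal F_V\le\ln P(V)$. We prove our positive results for $\mathcal L_V$ and our negative results for $\mathcal F_V$, so each holds for both.

Two cases of the $i$th term in eq. (3) can be read off directly.

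- **(A)** If $z_i$ is constant under $Q$, the term is minus the Kullback-Leibler divergence of Bernoulli$(\mu_i)$ from Bernoulli$(\sigma(z_i))$.
- **(B)** If $\mu_i\in\{0,1\}$ and $(2\mu_i-1)z_i\ge W>0$ on the support of $Q$, then the choice $\xi_i=\mu_i$ gives $-\ln\langle1+e^{-|z_i|}\rangle\ge-e^{-W}$.

Let $D$ be a distribution of evidence, such as a training set. The loss of a student $P'$ against a teacher $P$ with the same observable units is

$$E_{V\sim D}\big[\ln P(V)-\mathcal L_V(P')\big].\tag{4}$$

## 3. One More Layer

A factorized distribution has trouble when the evidence has many dissimilar explanations. We therefore build a student in which a single explanation carries enough weight. There are three steps: we make the teacher's noise discrete, generate that noise from a short seed, and implement the result with sigmoid units.

First round the teacher's parameters to the nearest multiples of $1/(10N^2)$. Each $z_i$ moves by at most $1/(20N)$. Since $\ln\sigma$ is 1-Lipschitz, $\ln P(S)$ moves by at most $1/20$. Put $p=10N+1$. Given $u\in\{0,\dots,p-1\}^N$, define a state $S(u)$ by applying in order the rule

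$$S_i=1\iff u_i<(p-1)\,\sigma(z_i).\tag{5}$$

For uniform $u_i$, each value of $S_i$ has at least $1-1/p$ times its probability under eq. (1). As $(1-1/p)^N\ge e^{-1/10}$, a uniform $u$ satisfies

$$q:=\Pr[S(u)\text{ agrees with }V]\ge e^{-0.15}P(V).\tag{6}$$

Rule (5) is monotone in $z_i$, so we may write it as $z_i>\theta_i(u_i)$. We take each threshold to be an odd multiple of $1/(20N^2)$, of magnitude at most $\max|z_i|+1$. There are then no ties.

Next draw $a_0,\dots,a_{n-1}$ independently and uniformly from $\{0,\dots,p-1\}^N$. A *seed* $w\in\{0,1\}^\ell$ of length $0\le\ell<n$ produces the noise

$$u=a_0+\sum_{k=1}^{\ell}w_ka_k\pmod p.\tag{7}$$

Two distinct seeds of the same length produce independent uniform vectors. This holds because their difference contains some $a_k$ with coefficient $\pm1$, while $a_0$ shifts both.

Seeds of length $n$ serve as a fallback. They use eq. (7) with fixed coefficients, chosen so that $u_i=p-1+w_k\pmod p$ at the $k$th observable unit and $u_i=0$ at the latent units. By eq. (5), the observable units then display $w$ itself.

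Let $\ell(V)\le n$ be the length of the shortest seed whose state agrees with $V$. For $\ell<n$, the number $X$ of agreeing seeds has mean $2^\ell q$ and variance $2^\ell q(1-q)$. Hence

$$\Pr[X=0]\le\frac{\operatorname{Var}X}{EX^2}=\frac{1-q}{1-q+2^\ell q}.\tag{8}$$

Summing over $\ell$ gives

$$E\,\ell(V)\le1-q+\int_0^\infty\frac{(1-q)\,dx}{1-q+2^xq}=1-q+\log_2\frac1q.\tag{9}$$

We now build the student. Its first layer has fair seed bits $w_1,\dots,w_n$ and selector bits $r_0,\dots,r_{n-1}$, where $\Pr[r_k=1]=1/(n+1-k)$. The *selected length* is the first $k$ with $r_k=1$, or $n$ if there is none. It is uniform on $\{0,\dots,n\}$. Put

$$A_\ell=\sum_{k<\ell}r_k+(1-r_\ell),$$

omitting the last term when $\ell=n$. This is zero if $\ell$ is selected and at least one otherwise.

Let $Y_{\ell i}(w)$ be the $i$th coordinate of eq. (7) before reduction mod $p$. It is an affine function of $w$ with integer values in $[0,(n+1)p)$. For every $\ell$, every $i$, and every integer $t$ in this range, the second layer contains the threshold gate

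$$G_{\ell it}=1\big[\,Y_{\ell i}(w)-t+\tfrac12-(n+1)pA_\ell>0\,\big].\tag{10}$$

This gate fires exactly when $\ell$ is selected and $Y_{\ell i}\ge t$. By telescoping over $t$, a standard device in threshold logic, *every function of $u_i$ is a linear combination of these gates*.

Below the gates we place a copy of each teacher unit, with input $z_i-\theta_i(u_i)$. The term $\theta_i(u_i)$ is read from the gates. If $S_j$ has no parents in the teacher, then it is a function of $u_j$ alone, and its children also read its value from the gates. This saves a layer. Copies of parentless units lie in layer three and have no children, and a teacher unit in layer $k\ge2$ is copied into layer at most $k+1$.

The student has $N'=O(n^2N^2)$ units. We multiply all inputs below the first layer by $20N^2\ln(10N')$. Whenever a unit's parents take their intended values, its input then has the intended sign and magnitude at least $\ln(10N')$.

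It remains to choose $Q$. Take a shortest seed for $V$, of length $\ell$. Fix $w_1,\dots,w_\ell$ to this seed, and fix the selector bits occurring in $A_\ell$ so that $A_\ell=0$. Leave the rest of the first layer at its prior. The intended values of all lower units are now determined, and we fix them as well.

By (A), the first layer contributes $-\ln(n+1)-\ell\ln2$ to eq. (3). By (B), the other units together contribute at least $-1/10$. Therefore

$$\mathcal L_V(P')\ge-\ln(n+1)-\ell(V)\ln2-0.1.\tag{11}$$

By eqs. (6) and (9), the mean of $\ln P(V)-\mathcal L_V(P')$ over the coefficients $a_k$ is at most $\ln(n+1)+\ln2+0.25$. This holds for every $V$, so some choice of coefficients achieves it on average over $D$.

We can also serve all evidence at once. Use $2n$ independent sets of coefficients. Let the selector choose uniformly among the $2n^2$ pairs of a set and a length below $n$, together with the fallback. If $\ell=\lceil\log_2(1/q)\rceil$ is at least $n$, the fallback suffices. Otherwise, by eq. (8), all the sets fail at length $\ell$ with probability at most $4^{-n}$. There are only $3^n$ patterns of evidence, so some choice fails for none. Collecting these estimates gives our first result.

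**Theorem 1.** *Let $P$ have $N$ units, $n$ of them observable, depth $d\ge2$, and parameters bounded in magnitude by $B$. For every distribution $D$ of evidence there is a network $P'$ with $O(n^2N^2)$ units, depth at most $d+1$, and parameters bounded by $(1+B)N^{O(1)}$, such that*

$$E_{V\sim D}\big[\ln P(V)-\mathcal L_V(P')\big]\le\ln(n+1)+1.$$

*With $O(n^3N^2)$ units, a single such network satisfies $\ln P(V)-\mathcal L_V(P')\le\ln(2n^2+1)+1$ for every $V$.*

The student's architecture depends only on the teacher's graph. Maximizing the bound over this architecture therefore gives an average log-likelihood at most $\ln(n+1)+1$ below that of exact maximum likelihood on the teacher's graph. For a two layer teacher we may delete the childless latent copies, which leaves an ordinary three layer network. For deeper teachers, the gates connect to every lower layer.

## 4. Missing Data

The term $\ln(n+1)$ is the cost of announcing the length of the seed. One might suspect that a better construction would avoid it. We show that it is forced by a very simple teacher.

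Let $m=\lfloor n/2\rfloor$. The teacher tosses $m$ fair latent coins and copies each to a pair of observable units. To draw evidence from $D$, choose $t$ uniformly from $\{0,\dots,m\}$ and assign $(b_1,b_1,\dots,b_t,b_t)$ to the first $t$ pairs, with $b$ uniform. For large enough weights, $\ln P(V)\ge-t\ln2-0.01$.

Fix any student, and let $Q_V$ attain eq. (2). For each $t$, the formula $R_t(H,V)=2^{-t}Q_V(H)$ defines a distribution on the student's states, and

$$E_D\big[-t\ln2-\mathcal F_V(P')\big]=\frac1{m+1}\sum_t\mathrm{KL}(R_t\|P').\tag{12}$$

The student must thus be close to all the $R_t$ at once. These distributions, however, overlap very little.

To see this, take $t<j\le t'$. Under $R_t$, given $b_1,\dots,b_t$, the units of pair $j$ are independent, with some means $\mu$ and $\mu'$. They both equal one with probability $q_j(1)=\mu\mu'$, and both equal zero with probability $q_j(0)=(1-\mu)(1-\mu')$. The Cauchy-Schwarz inequality gives $\sqrt{q_j(0)}+\sqrt{q_j(1)}\le1$. It also shows that marginalizing to the first $t'$ pairs cannot decrease $\sum\sqrt{R_tR_{t'}}$. Hence

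$$\sum\sqrt{R_tR_{t'}}\le2^{-(t+t')/2}\sum_{b_1,\dots,b_t}\ \prod_{t<j\le t'}\Big(\sqrt{q_j(0)}+\sqrt{q_j(1)}\Big)\le2^{-(t'-t)/2}.\tag{13}$$

The Gram matrix of the unit vectors $\sqrt{R_t}$ therefore has row sums, and so eigenvalues, at most $\sum_{k\in\mathbb Z}2^{-|k|/2}=3+2\sqrt2$.

By Jensen's inequality, $\mathrm{KL}(R_t\|P')\ge-2\ln\sum\sqrt{R_tP'}$. A second application bounds eq. (12) below by

$$-\ln\Big[\frac1{m+1}\sum_t\Big(\sum\sqrt{R_tP'}\Big)^2\Big]\ge\ln\frac{m+1}{3+2\sqrt2}\ge\ln(n+1)-2.46.\tag{14}$$

**Theorem 2.** *For every $n\ge2$ there are a two layer network $P$ and a distribution $D$ of evidence with missing values such that every network $P'$, of any size and depth, satisfies*

$$E_{V\sim D}\big[\ln P(V)-\mathcal F_V(P')\big]\ge\ln(n+1)-2.5.$$

Theorems 1 and 2 determine the worst case loss to within $3.5$ nats.

## 5. Two Layer Networks

Can width take the place of the extra layer? Let us first see what it does achieve.

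### 5.1 Widening

Split the $m$ latent units of a two layer teacher into $\kappa=\lceil m/b\rceil$ blocks of size at most $b$. Let $\pi_k(a)$ be the prior probability of configuration $a$ in block $k$. Divide these probabilities by independent exponential variables of mean one to obtain numbers $X_k(a)$, and normalize within each block to obtain distributions $\omega_k$.

The student has one latent unit for each pair $(k,a)$. Its bias is $\ln\omega_k(a)$, and its outgoing weights reproduce the effect of configuration $a$ on the observable units. The prior probability that it alone is active in its block is

$$\frac{\omega_k(a)}{\prod_{a'}(1+\omega_k(a'))}\ge\frac{\omega_k(a)}e.$$

Let $Q$ activate exactly one unit in each block, and give any missing observable units their conditional means. By (A),

$$\mathcal L_V(P')\ge\max_s\Big[\ln P(V|s)+\sum_k\ln X_k(s_k)\Big]-\sum_k\ln\sum_aX_k(a)-\kappa.\tag{15}$$

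Hazan and Jaakkola (2012, eq. 5) prove that

$$E\max_s\Big[\phi(s)+\sum_k\gamma_k(s_k)\Big]\ge\ln\sum_se^{\phi(s)}$$

for every $\phi$, when the $\gamma_k(a)$ are independent Gumbel variables with mean zero and unit scale. Here $\ln X_k(a)-\ln\pi_k(a)$ is such a variable plus Euler's constant $\gamma$. So the maximum in eq. (15) has mean at least $\ln P(V)+\kappa\gamma$.

For the second term, view the numbers $1/X_k(a)$ as first arrival times of independent Poisson processes with rates $\pi_k(a)$. The $j$th smallest of them is at least the $j$th arrival time $t_j$ of the superposed process, which has rate one. Since $E[-\ln t_1]=\gamma$ and $E[t_1/t_j]=1/j$, Jensen's inequality gives

$$E\ln\sum_aX_k(a)\le E\ln\sum_{j\le2^b}\frac1{t_j}\le\gamma+\ln\sum_{j\le2^b}\frac1j\le\gamma+\ln(1+b).\tag{16}$$

**Theorem 3.** *For every two layer teacher with $m$ latent units, every $D$, and every integer $b\ge1$, some two layer student with at most $\lceil m/b\rceil2^b$ latent units has loss at most $\lceil m/b\rceil\,(1+\ln(1+b))$.*

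For $m\le n$ and $n^2\le M\le2^n$, the choice $b=\lfloor\frac12\log_2M\rfloor$ gives loss $O(n\ln\ln M/\ln M)$ with at most $M$ latent units. The rest of this section shows that this slow improvement is nearly the best possible.

### 5.2 A Hard Teacher

Let $m$ be a multiple of 100, and let $s\in\{0,1\}^m$ be a vector of fair coins. Take five partitions of the coins into groups of 100. For each group and each $r=1,\dots,100$, record whether the group contains at least $r$ ones. Call the resulting $5m$ bits $y(s)$.

Flipping one coin changes five bits of $y$, and $y$ takes at most $101^{m/20}\le e^{m/4}$ values. Write $\|\cdot\|$ for the $\ell_1$ norm and put $\delta=10^{-8}$. Appendix C shows that the partitions can be chosen so that

$$\|s-s'\|\le\delta m\quad\Longrightarrow\quad\|s-s'\|\le\|y(s)-y(s')\|.\tag{17}$$

Thus a typical $y$ has exponentially many explanations, but they lie far apart.

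One more fair coin $\tau$, the *mode*, decides whether the explanation is shown. The data vector is

$$x(\tau,s)=(\tau,\ y(s),\ \tau s),\quad\text{with every bit written twice.}\tag{18}$$

So $n=12m+2$. Let $D_0$ be the distribution of $x$. Each bit of $x$ is a threshold function of $(\tau,s)$. The teacher $P$ is the two layer network that computes these functions, with weights of order $\ln n$ chosen so that each unit errs with probability at most $n^{-2}$.

Consider a two layer student with $M\ge1$ latent units $T$ and factorized prior $\pi$. Put

$$\Delta=E_{x\sim P}[\ln P(x)-\mathcal F_x(P')]\ge0,\qquad\Lambda=\ln(M+2).$$

We claim that $(\Delta+1)\Lambda/m$ is bounded below by an absolute constant. Suppose not, and take a sequence of teachers and students along which it tends to zero. Then $m/\Lambda\to\infty$. The notation $o(\cdot)$ and the phrase "with high probability" refer to this sequence.

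The plan is as follows. A factorized posterior for $y$ can be crossed in small steps. A single layer of weights turns small steps into small changes of the explanation $s$. By eq. (17), the explanation then hardly moves, although it should end up as an independent draw. This conflict between stability and separated solutions is in the spirit of Lovett and Viola (2012) and of overlap gap arguments (Gamarnik, 2021).

### 5.3 Consequences of a Small Loss

We begin with two reductions. First, $P\ge(1-1/n)D_0$ pointwise, so the entropies satisfy $\mathcal H(P)\le(1-1/n)\mathcal H(D_0)+2\ln2$. Since $\mathcal F_x\le0$, it follows that

$$E_{D_0}[\ln D_0(x)-\mathcal F_x]\le2\Delta+3.$$

Second, move each prior mean of the student to the nearest point of $[e^{-\Lambda},1-e^{-\Lambda}]$. This multiplies each $\pi(T)$ by at least $(1-e^{-\Lambda})^M\ge1/e$, so it lowers $\mathcal F_x$ by at most one. From now on we use the modified student.

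Let $Q_x$ attain eq. (2), and put $R(x,T)=D_0(x)Q_x(T)$. Then

$$g:=E_{D_0}[\ln D_0(x)-\mathcal F_x]=\mathrm{KL}(R\|P'),\qquad g+1=o(m/\Lambda).\tag{19}$$

We will use the following form of Markov's inequality. If $Ee^{-X}\le1$, then the negative part of $X$ has mean at most one, so for $u>0$,

$$\Pr[X>u]\le(EX+1)/u.\tag{20}$$

Eq. (19) has three consequences.

**(i)** *If $R_\tau$ is the distribution of $T$ in mode $\tau$, then $\mathrm{KL}(R_0\|\pi)+\mathrm{KL}(R_1\|\pi)\le2(g+\ln2)$.*

Half the left side equals the divergence of $R(T)$ from $\pi$, plus the mutual information of $\tau$ and $T$. These are at most $g$ and $\ln2$.

**(ii)** *In each mode, $\mathrm{KL}(Q_x\|\pi)\le2m$ with high probability.*

We have $\mathrm{KL}(Q_x\|\pi)\le-\mathcal F_x$ and $-\ln D_0(x)\le m$. Now apply eq. (20) to $X=\ln D_0(x)-\mathcal F_x$ with $u=m$.

**(iii)** *In each mode, with high probability, $x_i=1[z_i(T)>0]$ for all but $o(m)$ observable units.*

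Let $c_i=E_R[-\ln P'(x_i|T)]$. The chain rule gives $g\ge\sum_ic_i-\mathcal H(x|T)$. Each bit is written twice and $\mathcal H(x_i|T)\le c_i$, so $\mathcal H(x|T)\le\frac12\sum_ic_i$. Hence $\sum_ic_i\le2g$. A unit that violates the claim has $P'(x_i|T)\le1/2$, so the expected number of violations is at most $2g/\ln2=o(m)$.

### 5.4 Moving Between Explanations

Call a subset $U$ of the latent units *$\epsilon$-random* if it contains each unit independently with probability $\epsilon$. Let $\Gamma^\circ$ be the distribution of $(U,T,T')$ in which $T\sim\pi$, the set $U$ is independent and $\epsilon$-random, and $T'$ is obtained by redrawing $T_U$ from $\pi$. It is symmetric in $T$ and $T'$.

The next lemma is an entropy form of reverse hypercontractivity (Mossel, Oleszkiewicz, & Sen, 2013). Appendix A gives a direct proof.

**Lemma 1.** *For $0<\epsilon<1$ there is a distribution $\Gamma$ of $(U,T,T')$ with $T\sim R_0$, $T'\sim R_1$, and $T=T'$ outside $U$, such that*

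$$G:=\mathrm{KL}(\Gamma\|\Gamma^\circ)\le\frac{25}\epsilon\big[\mathrm{KL}(R_0\|\pi)+\mathrm{KL}(R_1\|\pi)\big].$$

For fixed $\epsilon$, (i) gives $G+1=o(m/\Lambda)$.

Let $\rho_\tau$ be the distribution of $(s,T)$ in which $s$ is uniform and $T\sim Q_{x(\tau,s)}$. We define two moves on such pairs.

- A *switch* changes the mode. Given the current $T$, it draws $U$ and the other latent vector from $\Gamma$. It then draws new coins from their conditional distribution in the new mode, given the new latent vector.
- A *refresh* acts in mode zero. It keeps $s$, draws an $\eta$-random set $U$, and redraws $T_U$ from $Q_{x(0,s)}$.

A switch carries $\rho_\tau$ to $\rho_{1-\tau}$, and the two switches are time reversals of each other. A refresh is reversible with respect to $\rho_0$, because $Q_x$ factorizes.

**Lemma 2.** *Fix $\epsilon,\eta\in(0,1)$, and let $s,s'$ denote the initial and final coins. The following hold with high probability.*

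*(a) A switch started from $\rho_0$ has $\|y(s)-y(s')\|\le41\sqrt\epsilon\,m$.*

*(b) A switch, a refresh, and a switch, started from $\rho_1$, have $\|s-s'\|\le41\sqrt{\eta+2\epsilon}\,m$.*

This lemma uses the linearity of the inputs $z_i$ in $T$, and is proved in appendix B. It resembles the noise stability of threshold functions (Peres, 2004). Here, however, the distribution of $T$ need not factorize, and the conclusion must hold with high probability.

We can now reach the contradiction. Fix an integer $K$ with $41\sqrt{3/K}\le\delta$. Put $\eta=1/K$, and fix $0<\epsilon\le\eta$ with $82K\sqrt\epsilon\le1/10$.

Draw $s^*$ uniformly, and draw two independent samples $A$ and $B$ from $Q_{x(0,s^*)}$. This distribution depends on $s^*$ only through $y^*=y(s^*)$. Give each latent unit an independent uniform color from $\{1,\dots,K\}$. For $t=0,\dots,K$, let $T^t$ agree with $B$ on colors up to $t$ and with $A$ elsewhere. Each $(s^*,T^t)$ has distribution $\rho_0$, and consecutive pairs are related by a refresh.

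Apply a switch to each of these pairs, independently, and call the resulting coins $s^0,\dots,s^K$. By reversibility, $s^{t-1}$ and $s^t$ are related as in Lemma 2(b). Since $K$ is fixed, with high probability we have for all $t$

$$\|y(s^t)-y^*\|\le41\sqrt\epsilon\,m,\qquad\|s^t-s^{t-1}\|\le\delta m.\tag{21}$$

Eq. (17) improves the second inequality to $\|s^t-s^{t-1}\|\le82\sqrt\epsilon\,m$. Adding the $K$ steps gives $\|s^K-s^0\|\le m/10$ with high probability.

On the other hand, $T^0=A$ and $T^K=B$, so $s^0$ and $s^K$ are independent given $y^*$. Also $s^0$ is uniform. Hoeffding's inequality gives

$$\begin{aligned}\Pr\big[\|s^K-s^0\|\le\tfrac m{10}\big]&=\sum_y\sum_s\Pr[s^K=s\mid y^*=y]\ \Pr\big[y^*=y,\ \|s^0-s\|\le\tfrac m{10}\big]\\&\le e^{m/4}\,e^{-0.32m}.\end{aligned}\tag{22}$$

This tends to zero, which is the desired contradiction.

**Theorem 4.** *There is a constant $c>0$ with the following property. Let $n=12m+2$, where $m$ is a positive multiple of 100. Then there is a two layer network $P$, with $n$ observable and $m+1$ latent units, such that every two layer network $P'$ with $M\ge1$ latent units and arbitrary weights satisfies*

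$$E_{x\sim P}\big[\ln P(x)-\mathcal F_x(P')\big]\ge\frac{c\,n}{\ln(M+2)}-1,$$

*where $x$ is complete evidence drawn from $P$.*

By Theorem 1, the same teacher has a three layer student with $O(n^4)$ units and loss at most $\ln(n+1)+1$.

## 6. Discussion

There are two ways to respond to a loose mean field bound. One can enrich the approximating distribution, as Saul et al. (1996) proposed, or one can enlarge the model. Our results compare these at the level of the optimum.

No valid bound for the teacher exceeds its log-likelihood. So by Theorem 1, the factorized bound on a network with one more layer comes within $\ln(n+1)+1$ nats of anything that a richer approximation can achieve on the teacher. By contrast, a mixture of $k$ factorized distributions improves on $\mathcal F_V$ by at most $\ln k$ (Jaakkola & Jordan, 1998). For two layer students of polynomial width, Theorem 4 therefore survives mixtures with $\exp(o(n/\ln n))$ components.

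The results have limits. Theorem 1 gives no efficient way to find a short seed, and we do not claim that iterating the mean field equations finds one. Its student scores well, but need not be close to the teacher in total variation. The constant in Theorem 4 is very small, so that result is asymptotic.

Several questions remain. Theorem 2 uses missing data, and it uses the convention that missing units are factorized like all other hidden units. We do not know whether students of polynomial size can achieve a bounded loss on complete data. We have shown the extra layer to be necessary only at depth two. Finally, a factor of $\ln\ln M$ separates Theorems 3 and 4.

## Appendix A. Coupling

Here we prove Lemma 1. Let $\psi(r)=r\ln r-r+1$. For nonnegative measures put $\mathcal D(\alpha\|\beta)=\sum\beta\,\psi(\alpha/\beta)$. This is the Kullback-Leibler divergence when both are normalized.

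The function

$$\frac{\psi(1+t)}{t^2}=\int_0^1\frac{1-v}{1+vt}\,dv$$

is decreasing. It equals one at $t=-1$ and exceeds $1/3$ at $t=1$. Consequently, for $t,t'\ge-1$ and $C\ge1$,

$$|t|\le C|t'|\quad\Longrightarrow\quad\psi(1+t)\le3C^2\psi(1+t').\tag{23}$$

For $|t'|\le1$ this follows from $\psi(1+t)\le t^2$. For $t'>1$, use $\psi(1+t)\le1$ when $t\le0$, and $\psi(1+t)\le\psi(1+Ct')\le C^2\psi(1+t')$ when $t>0$.

Consider first a single unit with prior $\pi$ and desired marginals $p_0,p_1$. Put

$$\omega=(1-\epsilon)\min(p_0,p_1,\pi),\qquad\kappa=1-\sum_a\omega(a)\ge\epsilon.$$

With probability $\omega(a)$, leave the unit out of $U$ and give both copies the value $a$. With probability $(p_0-\omega)(a)\,(p_1-\omega)(a')/\kappa$, put it in $U$ with values $a,a'$. The marginals are correct. Direct substitution shows that the divergence from $\Gamma^\circ$ is

$$\mathcal D(\omega\|(1-\epsilon)\pi)+\mathcal D(p_0-\omega\|\epsilon\pi)+\mathcal D(p_1-\omega\|\epsilon\pi)-\epsilon\,\psi(\kappa/\epsilon).\tag{24}$$

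Write $I=\mathrm{KL}(p_0\|\pi)+\mathrm{KL}(p_1\|\pi)$. The first term is at most $I$. At each point, for $\tau=0,1$,

$$\Big|\frac{p_\tau-\omega}{\epsilon\pi}-1\Big|\le\frac2\epsilon\max\Big(\Big|\frac{p_0}\pi-1\Big|,\Big|\frac{p_1}\pi-1\Big|\Big).$$

By eq. (23), the second and third terms are each at most $12I/\epsilon$. So eq. (24) is at most $25I/\epsilon$.

For many units, apply this construction in sequence. At unit $j$, take $p_0=R_0(T_j|T_{<j})$ and $p_1=R_1(T'_j|T'_{<j})$. The two vectors then have distributions $R_0$ and $R_1$. The chain rule, applied to all three divergences, gives the lemma. ∎

## Appendix B. Stability

Here we prove Lemma 2. We first show that a random subset of the latent units carries little information.

Suppose that $Q$ factorizes and $\mathrm{KL}(Q\|\pi)\le2m$. Let $T\sim Q$, and let $U$ be an independent $\alpha'$-random set with $\alpha'\le\alpha$. We claim that

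$$\Pr\big[Q(T_U)>e^{12\alpha m}\pi(T_U)\big]\le e^{-\alpha m/\Lambda}.\tag{25}$$

Put $\lambda=1/\Lambda\le1$. For $0\le r\le e^\Lambda$ we have

$$r^{1+\lambda}-1-(1+\lambda)(r-1)\le2e\lambda\,\psi(r),$$

since both sides vanish to first order at $r=1$ and their second derivatives are ordered. Apply this with $r=Q_j/\pi_j\le e^\Lambda$ and average over $\pi_j$. The result is $\langle(Q_j/\pi_j)^\lambda\rangle\le1+2e\lambda\,\mathrm{KL}(Q_j\|\pi_j)$. Therefore

$$E\big[(Q(T_U)/\pi(T_U))^\lambda\big]\le\prod_j\big(1+2e\lambda\alpha\,\mathrm{KL}(Q_j\|\pi_j)\big)\le e^{11\lambda\alpha m}.$$

Markov's inequality gives eq. (25).

Now consider any of three paths: a switch from $\rho_0$, a switch from $\rho_1$, or the three moves of part (b). This family is closed under time reversal. Write $(s_a,T^a)$, $a=0,\dots,k$, for the successive pairs, and $Q^a$ for their factorized distributions.

Move $a$ uses a set $U_a$. Its nominal rate $\alpha_a$ is $\epsilon$ for a switch and $\eta$ for a refresh. Let $\beta_a$ be the distribution of an $\alpha_a$-random set, and put $\alpha=\sum_a\alpha_a$ and $U=\bigcup_aU_a$. The *record* of the path is

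$$\Xi=\big(U_1,\dots,U_k,\ T^0_U,\ T^1_{U_1},\dots,T^k_{U_k}\big).$$

It determines $T^k-T^0$. We compare it with the probability distribution

$$\nu(\Xi)=\pi(T^0_U)\prod_a\beta_a(U_a)\,\pi(T^a_{U_a}),$$

which does not involve the coins.

Let $\mathcal G$ be the event that the following inequalities all hold:

$$\Gamma(U_a,T^a\mid T^{a-1})\le e^{12\alpha_am}\beta_a(U_a)\,\pi(T^a_{U_a})\quad\text{for each switch},\tag{26}$$

$$Q^a(T^a_{U_a})\le e^{12\alpha_am}\,\pi(T^a_{U_a})\quad\text{for the refresh, if there is one},\tag{27}$$

$$Q^0(T^0_U)\le e^{12\alpha m}\,\pi(T^0_U).\tag{28}$$

Each holds with high probability. For eq. (26), the logarithm of the ratio of $\Gamma(U_a,T^a|T^{a-1})$ to $\beta_a(U_a)\pi(T^a_{U_a})$ has mean at most $G=o(m)$ by the chain rule, and eq. (20) applies. Eq. (27) follows from (ii) and eq. (25).

For eq. (28), compare the distribution of $(s_0,T^0,U_1,\dots,U_k)$ with the one in which the sets are drawn independently from the $\beta_a$. Given the entire past, the set used by a switch has mean divergence at most $G$ from $\beta_a$, and the set used by a refresh has divergence zero. By the chain rule and convexity, the divergence between the two distributions is at most $2G$.

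Consider the event that $\mathrm{KL}(Q^0\|\pi)\le2m$ and eq. (28) fails. With independent sets, its probability is at most $e^{-\alpha m/\Lambda}$ by eq. (25). By the data processing inequality, its true probability is at most

$$\frac{(2G+\ln2)\,\Lambda}{\alpha m}=o(1).$$

Together with (ii), this establishes eq. (28).

Given $s_0$, write the probability of a path as the product of $Q^0(T^0_U)$, $Q^0(T^0_{U^c})$, and its transition probabilities. On $\mathcal G$, apply eqs. (26)–(28). The factors not accounted for by $\nu$ are $Q^0(T^0_{U^c})$ and the conditional probabilities of the new coins. For a fixed record, these sum to at most one. Hence for every record and every $s_0$,

$$\Pr[\mathcal G,\ \Xi\mid s_0]\le e^{24\alpha m}\,\nu(\Xi).\tag{29}$$

Let $f(s)=y(s)$ for a single switch, and $f(s)=s$ for the path in part (b). In either case, each coordinate $f_i$ is displayed by the same observable unit at both ends of the path. Let $v_i\in\{-1,0,1\}$ be the sign of $z_i(T^k)-z_i(T^0)$ for that unit. *Because $z_i$ is affine, $v$ is a function of the record.*

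For a fixed $v$, flipping one coin changes $v\cdot f(s)$ by at most five. For uniform $s$, McDiarmid's inequality gives

$$\Pr\big[\,|v\cdot(f(s)-Ef)|>20\sqrt\alpha\,m\,\big]\le2e^{-32\alpha m}.\tag{30}$$

Combine this with eq. (29) and sum over records. The same deviation, for $s_0$ and the random vector $v(\Xi)$, has probability at most $\Pr[\mathcal G^c]+2e^{-8\alpha m}=o(1)$. Applying the argument to the reversed path gives the same bound for $s_k$. So with high probability,

$$v\cdot(f(s_k)-f(s_0))\le40\sqrt\alpha\,m.\tag{31}$$

Finally, by (iii), all but $o(m)$ of these units equal $1[z_i>0]$ at both ends. Such a unit can change only in the direction $v_i$, so it contributes exactly $|f_i(s_k)-f_i(s_0)|$ to eq. (31). Thus $\|f(s_k)-f(s_0)\|\le40\sqrt\alpha\,m+o(m)$, which proves both parts. ∎

## Appendix C. Expansion

Eq. (17) follows from the usual argument for expander codes (Sipser & Spielman, 1996). Choose the five partitions independently and uniformly.

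Fix a set of $t\le\delta m$ coins, and place its members one at a time in each partition. Call a placement a *repeat* if its group already contains a member of the set. Given the earlier placements, each of the $5t$ placements is a repeat with probability at most $200t/m$. The probability that some set of size $t$ has $2t$ or more repeats is therefore at most

$$\Big(\frac{em}t\Big)^t\,2^{5t}\Big(\frac{200t}m\Big)^{2t}\le4^{-t}.$$

These bounds sum to less than one, so for some choice of partitions every nonempty set of size $t\le\delta m$ has fewer than $2t$ repeats.

Groups that meet such a set more than once account for at most twice as many placements as there are repeats. Hence at least $t$ groups meet it exactly once. Apply this to the set on which $s$ and $s'$ differ. Each of these groups has different sums under $s$ and $s'$, and so contributes a differing bit of $y$. ∎
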